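\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}

\title{An optimal method for escaping limit cycles\\ beyond bilinear games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper improves the last-iterate convergence theorem of Li and Yang for the
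predictive centripetal acceleration algorithm (PCAA) on bilinear games.
Specifically, we consider $L$-smooth, $\delta$-weakly convex-weakly concave games
that satisfy a centripetal condition with modulus $\mu$. The condition holds for
every solvable bilinear game and for every game with a bi-Lipschitz gradient, and
$\delta$ need not be small. We first show that a lifted form of PCAA, with one loop
and constant step sizes, converges to a critical point and reduces the gradient
norm by a factor $\epsilon$ within $\cO(L(\mu+\delta)\mu^{-2}\log(1/\epsilon))$
gradient evaluations. The bound of Li and Yang for bilinear games and the recent
bound of Su, Zhang and Zhao for bi-Lipschitz gradients are both
$\cO(L^2\mu^{-2}\log(1/\epsilon))$. Then, we prove a matching lower bound for all
deterministic first-order methods. This determines the complexity of the class in
all four parameters, up to an absolute constant.
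\end{abstract}

\section{Introduction}

Training a generative adversarial network (GAN) \cite{GAN} means solving a zero-sum
game
\begin{equation}\label{game}
\min_{\theta\in\R^m}\max_{\phi\in\R^n}V(\theta,\phi)
\end{equation}
between a generator with parameters $\theta$ and a discriminator with parameters
$\phi$. Gradient descent ascent tends to circle around the solutions of such games.
Since an average of network parameters need not be a useful network, one asks for
convergence of the last iterate. Daskalakis et al.\ \cite{DISZ} obtained it on
bilinear games through optimism, and Peng et al.\ \cite{Peng} interpreted the
correction term as a centripetal acceleration. Li and Yang \cite{LY} studied the
predictive centripetal acceleration algorithm (PCAA), which measures this
acceleration at a predicted point. Their main theorem concerns a bilinear game whose
matrix has singular values in $[\mu,L]$, and gives the complexity
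$\cO(\kappa\log(1/\epsilon))$ with $\kappa=L^2/\mu^2$.

Two lines of work go beyond that theorem. The first improves the rate. On bilinear
games, Azizian et al.\ \cite{Azizian} obtained $\cO(\sqrt\kappa\log(1/\epsilon))$
with momentum, Shugart and Altschuler \cite{SA} obtained it with signed step sizes,
and this order is optimal \cite{Azizian,Ibrahim}. Restarting the anchored method of
Yoon and Ryu \cite{YR} gives the same order on convex-concave games with an error
bound. These arguments use linearity or monotonicity of the gradient field.

The second line enlarges the class of games. Grimmer et al.\ \cite{Grimmer} proved
linear convergence of a damped proximal point method on weakly convex-weakly concave
games in which the interaction dominates the negative curvature, and showed that the
method can cycle otherwise. Abernethy et al.\ \cite{ALW} analyzed gradient descent
on the Hamiltonian $\frac12\|\nabla V\|^2$ under a Polyak--{\L}ojasiewicz (PL)
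inequality. Their method needs a Lipschitz Hessian, and their bound is at least of
order $\kappa\log(1/\epsilon)$. Closest to this paper, Su, Zhang and Zhao \cite{SZZ}
assumed only that
\begin{equation}\label{bilip}
\mu\|z-z'\|\le\|\nabla V(z)-\nabla V(z')\|\le L\|z-z'\|\qquad\text{for all }z,z',
\end{equation}
and found the critical point with $\cO(\kappa\log(1/\epsilon))$ gradient
evaluations by pairing two Moreau envelopes. (They also treat spectral gaps that are
not symmetric about zero.) These results leave the following questions.
{\it Q1: Does the rate $\sqrt\kappa$ survive in nonconvex-nonconcave games?
Q2: How does the complexity depend on the amount of nonconvexity?
Q3: Is the rate $\kappa$ ever unavoidable?}

We answer the three questions for $L$-smooth, $\delta$-weakly convex-weakly concave
games under a centripetal condition with modulus $\mu$ (Definition~\ref{def:class}).
This condition is weaker than \eqref{bilip} and covers rectangular and
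rank-deficient bilinear games. For $L\ge2\mu$ and every $\delta\in[0,L]$, the number
of gradient evaluations that a deterministic method needs to reduce $\|\nabla V\|$
by a factor $\epsilon\le1/4$ is
\begin{equation}\label{main}
\Theta\Big(\Big(\frac L\mu+\frac{L\delta}{\mu^2}\Big)\log\frac1\epsilon\Big).
\end{equation}
Thus the rate $\sqrt\kappa$ persists exactly as long as $\delta=\cO(\mu)$. Beyond
that point the cost grows linearly in $\delta$, and it reaches $\kappa$ only when
$\delta$ is comparable to $L$. As in \cite{ALW,SZZ}, the limit is a critical point;
it is a Nash equilibrium whenever the game is convex-concave.

\subsection*{Contributions}
\begin{itemize}
\item We introduce a lifted PCAA (L-PCAA) and prove that its last iterate attains
the upper bound in \eqref{main} (Theorem~\ref{thm:upper}). Under \eqref{bilip},
this improves the bound of \cite{SZZ} by a factor of order $L/(\mu+\delta)$. At
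$\delta=0$ it improves \cite{LY} to the known optimal order.
\item We prove the lower bound in \eqref{main} for every deterministic first-order
method (Theorem~\ref{thm:lower}). The hard games are bilinear up to a
$\delta$-smooth term.
\item For games of that form, we show that the centripetal condition is equivalent,
up to constants, to a finite-difference version of the PL inequality for the
Hamiltonian (Proposition~\ref{prop:perturbed}). Hence \eqref{main} is also the
complexity under that simpler hypothesis.
\end{itemize}

\section{Preliminaries}

Norms are Euclidean or spectral. The two blocks of a vector $z\in\R^m\times\R^n$ are
denoted by $z_\theta$ and $z_\phi$, and $F=(\nabla_\theta V,-\nabla_\phi V)$. A point
$z$ is \emph{critical} if $\nabla V(z)=0$, and $Z^*$ is the set of critical points.
Every local Nash equilibrium is critical. If $V$ is convex-concave, every critical
point is a Nash equilibrium.

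\begin{definition}\label{def:class}
Let $0<\mu\le L$ and $0\le\delta\le L$. The class $\cG(L,\delta,\mu)$ consists of the
differentiable games \eqref{game}, in all dimensions, with the following properties.
\begin{itemize}
\item[(A1)] $\nabla V$ is $L$-Lipschitz.
\item[(A2)] $V+\frac\delta2\|\theta\|^2$ is convex in $\theta$, and
$V-\frac\delta2\|\phi\|^2$ is concave in $\phi$.
\item[(A3)] (Centripetal condition.) For all $z,z'$ and all
$0<\gamma\le1/(\mu+\delta)$,
\begin{equation}\label{A3}
\Big\|\nabla V(z)-\frac{z-z'}\gamma\Big\|
+\Big\|\nabla V(z')-\frac{z-z'}\gamma\Big\|\ge\mu\|z-z'\|.
\end{equation}
\end{itemize}
\end{definition}

Property (A1) implies (A2) with $\delta=L$, so (A2) only measures the nonconvexity.
To see the meaning of (A3), take $z'=z-\gamma\nabla V(z)$. Then \eqref{A3} becomes
\begin{equation}\label{CA}
\big\|\nabla V\big(z-\gamma\nabla V(z)\big)-\nabla V(z)\big\|
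\ge\mu\gamma\|\nabla V(z)\|.
\end{equation}
In words, a predictive step along the gradient produces an acceleration term at
least proportional to the velocity. If $V$ is twice differentiable, letting
$\gamma\to0$ gives $\|\nabla^2V\,\nabla V\|\ge\mu\|\nabla V\|$, which is the PL
inequality for the Hamiltonian used in \cite{ALW}.

\begin{proposition}\label{prop:basic}
{\rm(i)} The left inequality in \eqref{bilip} implies {\rm(A3)}.

{\rm(ii)} Let $U=\operatorname{diag}(U_1,U_2)$, where $U_1$ and $U_2$ have $m$ and $n$
orthonormal columns. If $V\in\cG(L,\delta,\mu)$, then the game
$z\mapsto V(U^\T z)$ also belongs to $\cG(L,\delta,\mu)$.
\end{proposition}

\begin{proof}
Part (i) is the triangle inequality. In (ii), the new gradient is
$U\nabla V(U^\T z)$, and (A1) and (A2) are clearly preserved. Let $r,r'$ be the two
norms on the left of \eqref{A3} for $V$ at $U^\T z,U^\T z'$, and let
$e=\|(I-UU^\T)(z-z')\|$. For the new game, the left side of \eqref{A3} equals
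\[
\sqrt{r^2+e^2/\gamma^2}+\sqrt{r'^2+e^2/\gamma^2}
\ge\sqrt{(r+r')^2+4e^2/\gamma^2}\ge\mu\|z-z'\|,
\]
because $r+r'\ge\mu\|U^\T(z-z')\|$ and $1/\gamma\ge\mu$.
\end{proof}

\begin{definition}[See \cite{NY}]
A \emph{deterministic first-order method} starts at $z_0=0$ and computes $z_{t+1}$
as an arbitrary function of $(V(z_s),\nabla V(z_s))_{s\le t}$. It may know the
dimensions, the constants $L,\delta,\mu$ and the number of steps.
\end{definition}

\section{Lifted predictive centripetal acceleration algorithm}

\subsection{Related algorithm}

In terms of the field $F$, the iterative format of PCAA \cite{LY} is
\begin{equation}\label{PCAA}\tag{PCAA}
z_{t+1/2}=z_t-\gamma F(z_t),\qquad
z_{t+1}=z_t-\alpha F(z_t)-\beta\big(F(z_{t+1/2})-F(z_t)\big).
\end{equation}
The choice $\alpha=\beta=\gamma$ is the extragradient method \cite{Korpelevich}. The
choice $\alpha=0$ moves only along the centripetal term $F(z_{t+1/2})-F(z_t)$. With
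$\alpha=0$ and $\beta\gamma=1/L^2$, the main theorem of \cite{LY} contracts the
distance to the nearest equilibrium of a bilinear game by $1-1/\kappa$ per step.

Tuning the three parameters is not enough for our class. Consider the scalar games
\begin{equation}\label{twogames}
V_\pm(\theta,\phi)=\pm\tfrac14(\theta^2-\phi^2)+\tfrac12\theta\phi,
\end{equation}
which satisfy \eqref{bilip} with $\mu=L=1/\sqrt2$. In the coordinate
$\theta+\mathrm i\phi$, the field $F$ is multiplication by
$\zeta=(\pm1-\mathrm i)/2$, and one PCAA step is multiplication by
$1-\alpha\zeta+\beta\gamma\zeta^2$. This number has real part $1\mp\alpha/2$. So for
any real $\alpha,\beta,\gamma$, PCAA fails to approach the critical point of at least
one of the two games.

\subsection{Lifted predictive centripetal acceleration algorithm}

We keep the predicted point as a separate variable and let it play against the
current point. Throughout, set
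\begin{equation}\label{params}
\nu=\mu+\delta,\qquad\lambda=\mu+2\delta,\qquad K=L+2\lambda,\qquad
\eta=\frac1{2K},\qquad\tau=\frac{\nu}{18K}.
\end{equation}
Note that $\mu\le\nu\le\lambda\le2\nu$ and $3\nu\le K\le7L$. For
$x,y\in\R^m\times\R^n$, write $w=(x,y)$ and form the two crossed points
$u=(x_\theta,y_\phi)$ and $v=(y_\theta,x_\phi)$. Given an anchor $q$, the
\emph{lifted game} is
\[
\min_x\max_y\ \cL_q(x,y):=V(u)-V(v)-\frac\lambda2\|x-y\|^2+\lambda\|x-q\|^2 .
\]
Its field $\cF_q=(\nabla_x\cL_q,-\nabla_y\cL_q)$ is
\begin{equation}\label{field}
\cF_q(w)=\begin{pmatrix}
\big(\nabla_\theta V(u),-\nabla_\phi V(v)\big)-\lambda(x-y)+2\lambda(x-q)\\[2pt]
\big(\nabla_\theta V(v),-\nabla_\phi V(u)\big)-\lambda(x-y)
\end{pmatrix}.
\end{equation}
Starting from $x_0=y_0=q_0=z_0$, the algorithm reads
\begin{equation}\label{LPCAA}\tag{L-PCAA}
\begin{aligned}
&\text{Predictive step:}&w_{t+1/2}&=w_t-\eta\,\cF_{q_t}(w_t);\\
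&\text{gradient step:}&w_{t+1}&=w_t-\eta\,\cF_{q_t}(w_{t+1/2});\\
&\text{centripetal step:}&q_{t+1}&=q_t+\tau(x_t-q_t).
\end{aligned}
\end{equation}
The iterate for the original game is the crossed point
$z_t=((x_t)_\theta,(y_t)_\phi)$. Each iteration evaluates $\nabla V$ four times.

\begin{proposition}\label{prop:lift}
Let $V$ satisfy {\rm(A1)} and {\rm(A2)}.
\begin{itemize}
\item[\rm(i)] $\cL_q$ is $\nu$-strongly convex in $x$ and $\nu$-strongly concave in
$y$. The field $\cF_q$ is $\nu$-strongly monotone and $K$-Lipschitz, and
$\|\cF_q(w)-\cF_{q'}(w)\|\le4\nu\|q-q'\|$.
\item[\rm(ii)] $\cL_q$ has a unique saddle point $w(q)=(x(q),y(q))$. Moreover,
$\|w-w(q)\|\le\|\cF_q(w)\|/\nu$ for all $w$, and $\|w(q)-w(q')\|\le4\|q-q'\|$.
\item[\rm(iii)] At $w(q)$, put $p=p(q):=q-x$ and $d=d(q):=u-v$. Then
$\|d\|=\|x-y\|$ and
\begin{equation}\label{opt}
\nabla V(u)=\lambda d+2\lambda(p_\theta,0),\qquad
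\nabla V(v)=\lambda d-2\lambda(0,p_\phi).
\end{equation}
\end{itemize}
\end{proposition}

\begin{proof}
By (A2), $V(u)-V(v)$ is $\delta$-weakly convex in $x$ and $\delta$-weakly concave in
$y$. The quadratic terms have Hessian $\lambda I$ in $x$ and $-\lambda I$ in $y$.
Since $\lambda-\delta=\nu$, we obtain strong convexity, strong concavity, and hence
strong monotonicity. The map $(x,y)\mapsto(u,v)$ permutes coordinates, so the
gradient terms in \eqref{field} are $L$-Lipschitz in $w$. The other terms are
$\lambda(x+y-2q,\,y-x)$, which is $\sqrt2\lambda$-Lipschitz in $w$ and
$2\lambda$-Lipschitz in $q$. This proves (i).

Existence, uniqueness and the first bound in (ii) follow from strong monotonicity.
The second bound is the first one at $w=w(q')$. Finally,
$d=((x-y)_\theta,-(x-y)_\phi)$, and \eqref{opt} is the equation $\cF_q(w)=0$ written
block by block.
\end{proof}

\begin{remark}
The method combines the two special cases of PCAA mentioned above. Its first two
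lines are PCAA with $\alpha=\beta=\gamma=\eta$ on the lifted game, and they keep
$w_t$ near $w(q_t)$. By \eqref{opt}, the third line then moves the anchor against
$2\lambda p=\nabla V(u)-\nabla V(v)$. On a bilinear game, \eqref{opt} gives
$y=x-F(x)/\lambda$ and $2\lambda p=F(y)-F(x)$. So $y$ is the predicted point of PCAA,
and the anchor follows its centripetal term, as in the case $\alpha=0$.
\end{remark}

\begin{remark}
The ingredients of the lifting have a history. The function $V(u)-V(v)$ is the
Nikaido--Isoda function of the game, and its quadratic regularization is studied in
\cite{HK}. Related gap functions are minimized for games and GANs in
\cite{Grnarova,RCJ}. The slowly moving anchor comes from the smoothed gradient
descent ascent method of \cite{ZXSL}. The idea of deriving a PL inequality for a
proximal merit function from nondegeneracy also appears in \cite{SZZ}. There the
penalty parameters exceed the Lipschitz constants of the gradient. The crossed
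points allow a penalty of order $\mu+\delta$, which is the source of the gain.
\end{remark}

\section{Two illustrative examples}

\subsection{An illustrative example: The general bilinear game}

Let $A\ne0$ have any shape and rank, and suppose that
\begin{equation}\label{bilinear}
V(\theta,\phi)=\theta^\T A\phi+\theta^\T b+c^\T\phi
\end{equation}
has a Nash equilibrium. Let $L$ and $\mu$ be the largest and the smallest nonzero
singular values of $A$. After a translation, and up to a constant,
$V=(U_1^\T\theta)^\T\Sigma(U_2^\T\phi)$, where $A=U_1\Sigma U_2^\T$ is the compact
singular value decomposition. The game with matrix $\Sigma$ satisfies \eqref{bilip}.
Hence $V\in\cG(L,0,\mu)$ by Proposition~\ref{prop:basic}.

\subsection{Another example: Perturbed bilinear games}

Let $\cB(L,\delta,\mu)$ be the class of games $V=\theta^\T A\phi+W(\theta,\phi)$ such
that $\nabla V$ is $L$-Lipschitz, $\nabla W$ is $\delta$-Lipschitz, and \eqref{CA}
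holds for all $z$ and all $0<\gamma\le1/(\mu+\delta)$. No convexity is required of
$W$, and the algorithm is not given the decomposition. For these games, the special
case \eqref{CA} of (A3) already implies the full condition.

\begin{proposition}\label{prop:perturbed}
$\cB(L,\delta,\mu)\subseteq\cG(2L,\mu+\delta,\mu/8)$.
\end{proposition}

\begin{proof}
Only (A3) needs a proof. Write $\nabla V(z)=Hz+\nabla W(z)$ with $H$ symmetric. Fix
$z,z'$ and $\gamma\le1/(\mu+\delta)$, and let $r,r'$ be the two vectors inside the
norms on the left of \eqref{A3}. The matrix $Q=(I+\gamma^2H^2)^{-1}$ satisfies
$\|Q\|\le1$ and $\|\gamma HQ\|\le\frac12$. For a vector $s$, put
\[
\tilde z=z+\gamma^2HQs,\qquad\tilde z'=z'+\gamma^2HQs+\gamma Qs .
\]
Then
\[
\nabla V(\tilde z)-\frac{\tilde z-\tilde z'}\gamma
=r+s+\nabla W(\tilde z)-\nabla W(z).
\]
The map $s\mapsto\nabla W(\tilde z)-\nabla W(z)$ is $\frac12$-Lipschitz and vanishes
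at $0$. By the contraction principle, the right side is zero for some $s$ with
$\|s\|\le2\|r\|$. For this $s$ we have $\tilde z'=\tilde z-\gamma\nabla V(\tilde z)$,
so \eqref{CA} gives
\begin{align*}
\mu\|\tilde z-\tilde z'\|&\le\|\nabla V(\tilde z)-\nabla V(\tilde z')\|\\
&\le\|r-r'\|+\|\gamma HQs\|+\delta\|\tilde z-z\|+\delta\|\tilde z'-z'\|
\le\|r\|+\|r'\|+\tfrac52\|s\|.
\end{align*}
Therefore
$\mu\|z-z'\|\le\mu\|\tilde z-\tilde z'\|+\mu\gamma\|s\|\le8(\|r\|+\|r'\|)$.
\end{proof}

For instance, let $A$ be square and $\delta<\sigma_{\min}(A)$. Then \eqref{bilip}
holds with $\mu=\sigma_{\min}(A)-\delta$ and $L=\sigma_{\max}(A)+\delta$. If
$\delta\le0.99\,\sigma_{\min}(A)$, say, the bound \eqref{main} has the same order as
for the unperturbed game. The games \eqref{twogames} are of this kind, with $A=1$ and
$\delta=1/\sqrt2$.

\section{Last-iterate linear convergence of L-PCAA}

\subsection{Upper complexity bound}

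We measure the progress of the anchor by the value of the lifted game,
\[
M(q)=\min_x\big\{\Phi(x)+\lambda\|x-q\|^2\big\},\qquad
\Phi(x)=\max_y\Big\{V(u)-V(v)-\frac\lambda2\|x-y\|^2\Big\}.
\]
The next proposition is the only place in the convergence proof where (A3) is used.
None of its constants involves $L$.

\begin{proposition}\label{prop:merit}
Let $V\in\cG(L,\delta,\mu)$, $p=p(q)$ and $d=d(q)$. Then, for all $s$,
\begin{gather}
M(q+s)\le M(q)+2\lambda\langle p,s\rangle+\lambda\|s\|^2,\label{M1}\\
\lambda\big(\tfrac14\|d\|^2+\|p\|^2\big)\le M(q)\le\frac{\|\nabla V(q)\|^2}{2\nu},
\label{M2}\\
M(q)\le\frac{12\nu\lambda^2}{\mu^2}\|p\|^2.\label{M3}
\end{gather}
\end{proposition}

\begin{proof}
Let $(x,y)=w(q)$, so that $M(q)=\Phi(x)+\lambda\|p\|^2$. Using the same $x$ in the
minimum that defines $M(q+s)$ gives \eqref{M1}.

For any point $x'$, the function maximized in $\Phi(x')$ is $\nu$-strongly concave.
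At $y=x'$ it has value $0$ and gradient $-F(x')$. Hence
$\Phi(x)\ge\frac\nu2\|d\|^2\ge\frac\lambda4\|d\|^2$ and
$M(q)\le\Phi(q)\le\|\nabla V(q)\|^2/(2\nu)$. This is \eqref{M2}.

For \eqref{M3}, apply (A3) to the pair $u,v$ with $\gamma=1/\lambda$. By \eqref{opt},
\[
\mu\|d\|\le2\lambda(\|p_\theta\|+\|p_\phi\|)\le2\sqrt2\,\lambda\|p\|.
\]
Since $u-y=(d_\theta,0)$ and $y-v=(0,d_\phi)$, property (A2) gives
\[
V(u)-V(y)\le\langle\nabla_\theta V(u),d_\theta\rangle+\tfrac\delta2\|d_\theta\|^2,
\qquad
V(y)-V(v)\le\langle\nabla_\phi V(v),d_\phi\rangle+\tfrac\delta2\|d_\phi\|^2 .
\]
Adding these inequalities and inserting \eqref{opt}, we obtain
\[
M(q)\le\frac{\lambda+\delta}2\|d\|^2+2\lambda\|p\|\|d\|+\lambda\|p\|^2
\le\frac{4\lambda^2}{\mu^2}\Big(\lambda+\delta+\sqrt2\mu+\frac\mu4\Big)\|p\|^2 .
\]
The last bracket is at most $3\mu+3\delta=3\nu$.
\end{proof}

We also need two estimates for an extragradient step. The first is classical
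(see \cite{Tseng}). The second is a strongly monotone version of an inequality of
Gorbunov et al.\ \cite{GLG}.

\begin{proposition}\label{prop:eg}
Let $\bar w=w-\eta\cF_q(w)$ and $w_+=w-\eta\cF_q(\bar w)$. Then
\[
\|w_+-w(q)\|\le(1-6\tau)\|w-w(q)\|,\qquad
\|\cF_q(w_+)\|\le(1-6\tau)\|\cF_q(w)\|.
\]
\end{proposition}

\begin{proof}
Let $f,\bar f,f_+$ be the values of $\cF_q$ at $w,\bar w,w_+$, and let $w^*=w(q)$.
Since $\eta K=\frac12$, we have $\|\bar f-f\|\le\frac12\|f\|$ and
$\|f_+-\bar f\|\le\frac12\|f-\bar f\|$. Expand the squares, and use strong
monotonicity for the pairs $(\bar w,w^*)$ and $(w,w_+)$, respectively:
\begin{align*}
\|w-w^*\|^2-\|w_+-w^*\|^2
&=2\eta\langle\bar f,\bar w-w^*\rangle+\eta^2\|f\|^2-\eta^2\|\bar f-f\|^2\\
&\ge\tfrac\nu K\|\bar w-w^*\|^2+\tfrac34\|w-\bar w\|^2,\\
\|f\|^2-\|f_+\|^2
&=2\langle f-f_+,\bar f\rangle+\|f-\bar f\|^2-\|f_+-\bar f\|^2\\
&\ge\tfrac\nu K\|\bar f\|^2+\tfrac34\|f-\bar f\|^2 .
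\end{align*}
By the Cauchy--Schwarz inequality and $K\ge3\nu$, any two vectors $a,b$ satisfy
\[
\tfrac\nu K\|a\|^2+\tfrac34\|b\|^2\ge\frac{\|a+b\|^2}{K/\nu+4/3}
\ge\frac{2\nu}{3K}\|a+b\|^2=12\tau\|a+b\|^2 .
\]
Both claims follow, since $1-12\tau\le(1-6\tau)^2$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $V\in\cG(L,\delta,\mu)$, and apply \eqref{LPCAA} with the parameters
\eqref{params} from any $z_0$. Put
\[
\rho=1-\frac{\mu^2}{216\,(L+2\mu+4\delta)(\mu+2\delta)}.
\]
Then $z_t$ converges to a critical point $z^*$, and for every $t\ge0$,
\begin{align}
\|\nabla V(z_t)\|&\le17\,\rho^{t/2}\,\|\nabla V(z_0)\|,\label{rate1}\\
\|z_t-z^*\|&\le44\Big(1+\frac{2\delta}\mu\Big)\rho^{t/2}
\operatorname{dist}(z_0,Z^*).\label{rate2}
\end{align}
\end{theorem}

\begin{proof}
Write $p_t=p(q_t)$, $d_t=d(q_t)$ and $\hat p_t=q_t-x_t$, so that
$q_{t+1}=q_t-\tau\hat p_t$. Let $e_t$ be either of the two sequences
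\[
\text{(a)}\quad e_t=\|\cF_{q_t}(w_t)\|/\nu,\qquad\qquad
\text{(b)}\quad e_t=\|w_t-w(q_t)\|.
\]
In both cases, Propositions~\ref{prop:lift} and~\ref{prop:eg} give
\begin{equation}\label{track}
\|p_t-\hat p_t\|\le\|w_t-w(q_t)\|\le e_t,\qquad
e_{t+1}\le(1-6\tau)e_t+4\tau\|\hat p_t\|.
\end{equation}

\emph{Step 1: A Lyapunov function.} By \eqref{track} and convexity of the square,
\[
e_{t+1}^2\le(1-6\tau)e_t^2+\tfrac83\tau\|\hat p_t\|^2 .
\]
By \eqref{M1} and
$2\langle p_t,\hat p_t\rangle\ge\|p_t\|^2+\|\hat p_t\|^2-e_t^2$,
\[
M(q_{t+1})\le M(q_t)-\lambda\tau\|p_t\|^2-\lambda\tau(1-\tau)\|\hat p_t\|^2
+\lambda\tau e_t^2 .
\]
Define $\Lambda_t=M(q_t)+\frac\lambda3e_t^2$ and $\omega_t=(\|p_t\|^2+e_t^2)^{1/2}$.
Since $\tau\le\frac19$, the last two displays and \eqref{M3} yield
\begin{equation}\label{lyap}
\Lambda_{t+1}\le\Lambda_t-\lambda\tau\omega_t^2,\qquad
\Lambda_t\le\frac{12\nu\lambda^2}{\mu^2}\omega_t^2 .
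\end{equation}
As $\tau\mu^2/(12\nu\lambda)=1-\rho$, it follows that $\Lambda_t\le\rho^t\Lambda_0$.
We also record that, by \eqref{M2},
\begin{equation}\label{lyaplow}
\Lambda_t\ge\lambda\big(\tfrac14\|d_t\|^2+\|p_t\|^2+\tfrac13e_t^2\big).
\end{equation}

\emph{Step 2: The gradient.} Use choice (a). Reading off $\nabla V(u)$ from
\eqref{field} and using \eqref{track},
\[
\|\nabla V(z_t)\|\le\nu e_t+\lambda\|x_t-y_t\|+2\lambda\|\hat p_t\|
\le\lambda\big(\|d_t\|+2\|p_t\|+(3+\sqrt2)e_t\big).
\]
By \eqref{lyaplow} and the Cauchy--Schwarz inequality,
$\|\nabla V(z_t)\|^2\le67\lambda\Lambda_t$. Initially
$\cF_{q_0}(w_0)=(F(z_0),F(z_0))$, so \eqref{M2} gives
$\Lambda_0\le(\frac12+\frac43)\|\nabla V(z_0)\|^2/\nu$. Since $\lambda\le2\nu$, we
obtain \eqref{rate1}.

\emph{Step 3: The iterates.} Use choice (b). If $\Lambda_t>0$, then \eqref{lyap} gives
\[
\sqrt{\Lambda_t}-\sqrt{\Lambda_{t+1}}
\ge\frac{\lambda\tau\omega_t^2}{2\sqrt{\Lambda_t}}
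\ge\frac{\mu\tau\omega_t}{2\sqrt{12\nu}},
\]
and if $\Lambda_t=0$, then $\omega_t=0$. Since
$\|q_{t+1}-q_t\|\le\sqrt2\,\tau\omega_t$, summation shows that $q_t$ converges to a
point $z^*$ with $\|q_t-z^*\|\le10\sqrt{\nu\Lambda_t}/\mu$. By \eqref{lyaplow},
\[
\|z_t-q_t\|\le e_t+\|d_t\|+\|p_t\|\le\sqrt{8\Lambda_t/\lambda}
\le3\sqrt{\nu\Lambda_t}/\mu .
\]
Hence $\|z_t-z^*\|\le13\sqrt{\nu\Lambda_t}/\mu$, and $z^*\in Z^*$ by \eqref{rate1}.

Finally, let $\hat z\in Z^*$ and $D=\|z_0-\hat z\|$. By \eqref{field},
$w(\hat z)=(\hat z,\hat z)$, so $M(\hat z)=0$ and $p(\hat z)=0$. Thus
$M(z_0)\le\lambda D^2$ by \eqref{M1}, and $e_0\le(\sqrt2+4)D$ by
Proposition~\ref{prop:lift}(ii). Therefore $\Lambda_0\le11\lambda D^2$. Since
$13\sqrt{11}<44$ and $\nu\le\lambda$, this proves \eqref{rate2}.
\end{proof}

\begin{corollary}\label{cor:bilinear}
On the general bilinear game \eqref{bilinear}, L-PCAA converges to the Nash
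equilibrium $z^*$ nearest to $z_0$, and
\[
\|z_t-z^*\|\le44\Big(1-\frac1{648\sqrt\kappa}\Big)^{t/2}\|z_0-z^*\|.
\]
\end{corollary}

\begin{proof}
Apply \eqref{rate2} with $\delta=0$. By induction, $x_t,y_t,q_t$ lie in
$z_0+\operatorname{range}(A)\times\operatorname{range}(A^\T)$. This affine space
meets $Z^*$ only at the projection of $z_0$.
\end{proof}

\begin{remark}
Corollary~\ref{cor:bilinear} replaces $\kappa$ by $\sqrt\kappa$ in the complexity of
\cite{LY}. That order was known at $\delta=0$ \cite{Azizian,SA}, with better
constants than ours. The new content of Theorem~\ref{thm:upper} is the whole range
$0<\delta\le L$. Under \eqref{bilip}, its order is never worse than the order
$\kappa$ of \cite{SZZ}, and it is smaller whenever $\mu+\delta=o(L)$. For example,
$\delta=\sqrt{L\mu}$ gives $\kappa^{3/4}$. Unlike \cite{ALW}, we use no second
derivatives, and unlike \cite{Grimmer}, we do not ask the interaction to dominate
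$\delta$. Under \eqref{bilip} the critical point is unique, so $z^*$ is the local
Nash equilibrium whenever one exists.
\end{remark}

\subsection{Lower complexity bound}

The lower bounds in \cite{LY} concern PCAA with particular parameters. The next
theorem concerns all deterministic methods.

\begin{theorem}\label{thm:lower}
Let $L\ge2\mu$, $0\le\delta\le L$ and $T\ge1$. For every deterministic first-order
method there is a game $V\in\cG(L,\delta,\mu)\cap\cB(L,\delta,\mu)$ with
$\nabla V(z_0)\ne0$ such that
\begin{equation}\label{lower}
\min_{t\le T}\|\nabla V(z_t)\|\ge
\frac12\exp\Big(-\frac{10^7\,\mu^2\,T}{L(\mu+\delta)}\Big)\|\nabla V(z_0)\|.
\end{equation}
\end{theorem}

The proof uses the resisting oracle of Nemirovski and Yudin \cite{NY} and a monotone
chain in the style of Carmon et al.\ \cite{Carmon}. We scale the chain geometrically,
as Yue et al.\ \cite{YFL} do for PL minimization, and delay each link by a linear
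chain, as in \cite{LTZJ,ZYGKH}. The additional step is to turn this chain into a game
that satisfies (A3) on the whole space (Lemma~\ref{lem:hard}).

Call $\{0\}=Z_0\subseteq Z_1\subseteq\dots\subseteq Z_T$ a \emph{flag for $V$} if each
$Z_t$ is a product of subspaces of $\R^m$ and $\R^n$, and
$\nabla V(Z_t)\subseteq Z_{t+1}$ for $t<T$.

\begin{lemma}\label{lem:resist}
Given a flag for $V$ and a deterministic first-order method, there is a matrix $U$ as
in Proposition~\ref{prop:basic}{\rm(ii)} such that the iterates on the game
$V(U^\T z)$ satisfy $U^\T z_t\in Z_t$ for all $t\le T$.
\end{lemma}

\begin{proof}
Run the method in $\R^{m+T}\times\R^{n+T}$, and set $Z_{T+1}=\R^m\times\R^n$. Suppose
that $U$ is defined on $Z_t$ and that $z_0,\dots,z_t$ are known. Extend $U$ to a
block-diagonal isometry on $Z_{t+1}$ that maps $Z_{t+1}\cap Z_t^\perp$ to vectors
orthogonal to $z_1,\dots,z_t$. The $T$ spare dimensions in each block make this
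possible. Let $\hat z_t=(U|_{Z_t})^\T z_t\in Z_t$. If $t<T$, return $V(\hat z_t)$ and
$U\nabla V(\hat z_t)$, which determines $z_{t+1}$. All later extensions are also
orthogonal to $z_t$. Hence the final matrix satisfies $U^\T z_t=\hat z_t$, and the
answers are those of the game $V(U^\T z)$.
\end{proof}

We now build the hard game. Fix integers $\ell,N\ge1$ and $r\in(0,1)$. Split
$\theta\in\R^{3\ell N}$ into $N$ consecutive blocks of length $3\ell$. Let $a_i$ and
$b_i$ be $\ell^{-1/2}$ times the sums of the first $\ell$ and the last $\ell$ entries
of block $i$, respectively. These are orthonormal linear functionals of $\theta$. Set
$b_0=1$.

Let $B\theta$ list the numbers $\ell(\theta_{j+1}-\theta_j)$ over all edges $(j,j+1)$
inside a block. The matrix $B$ has full row rank, and its singular values are
$2\ell\sin\frac{k\pi}{6\ell}\in[1,2\ell]$ for $1\le k<3\ell$. If $P$ is the orthogonal
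projection onto the blockwise constant vectors, then
\begin{equation}\label{Bprop}
PB^\T=0,\qquad\|B^\T\psi\|\ge\|\psi\|,\qquad\|B\theta\|\ge\|(I-P)\theta\|.
\end{equation}

Let $\Psi(t)$ equal $0$, $2t^2$, $1-2(1-t)^2$ and $1$ on $(-\infty,0]$, $[0,\frac12]$,
$[\frac12,1]$ and $[1,\infty)$, respectively. With $a_-=\max\{-a,0\}$, define
\[
g(b,a)=1-\Psi(b)\Psi\Big(\frac{a+1}2\Big)+\frac{a_-^2}2,\qquad
\cE(\theta)=\frac1{54}\sum_{i=1}^Nr^{2i}\,
g\Big(\frac{b_{i-1}}{r^i},\frac{a_i}{r^i}\Big),\qquad R=\sqrt{2\cE}.
\]
Note that $g\ge0$, $g(0,0)=1$ and $\nabla g(0,0)=0$.

\begin{lemma}\label{lem:chain}
The gradient $\nabla\cE$ is $\frac19$-Lipschitz, $R$ is $\frac13$-Lipschitz, and
\begin{equation}\label{chain}
\|\nabla\cE\|\le\frac R3,\qquad\|\nabla\cE\|\le\sqrt3\,\|P\nabla\cE\|,\qquad
R\le\frac{85\|\nabla\cE\|+2\|B\theta\|}{\sqrt{1-r^2}}.
\end{equation}
\end{lemma}

\begin{proof}
We have $0\le\Psi'\le2$, the function $\Psi'$ is $4$-Lipschitz, and
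\[
-\partial_bg=\Psi'(b)\Psi\big(\tfrac{a+1}2\big)\ge0,\qquad
-\partial_ag=\tfrac12\Psi(b)\Psi'\big(\tfrac{a+1}2\big)+a_-\ge0 .
\]
Almost everywhere $|g_{bb}|\le4$ and $|g_{ab}|,|g_{aa}|\le2$, so $\nabla g$ is
$6$-Lipschitz. Different terms of $\cE$ depend on disjoint sets of orthonormal
functionals. Hence $\nabla\cE$ is $\frac19$-Lipschitz. Since $\cE\ge0$, this implies
$\|\nabla\cE\|^2\le\frac29\cE$, which is the first inequality and shows that $R$ is
$\frac13$-Lipschitz.

On block $i$, $\nabla\cE=-s\nabla a_i-s'\nabla b_i$ with $s,s'\ge0$. Its projection
has squared norm $\frac13(s+s')^2\ge\frac13(s^2+s'^2)$. This gives the second
inequality.

For the third, we use three properties of $g$:
\begin{itemize}
\item[(g1)] $g\le1+\frac12\|\nabla g\|^2$ everywhere;
\item[(g2)] $g\le2\|\nabla g\|^2$ if $b\ge\frac12$ and $a\ge0$;
\item[(g3)] $\|\nabla g\|\ge\frac18$ if $b\ge\frac12$ and $a\le\frac34$.
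\end{itemize}
Property (g1) holds because $|\partial_ag|\ge a_-$. For (g2), note that
$\Psi\ge\frac12$ and $1-\Psi=\Psi'^2/8$ on $[\frac12,\infty)$. Thus
$g\le\frac18\big(\Psi'(b)^2+\Psi'(\frac{a+1}2)^2\big)
\le\frac12(\partial_bg)^2+2(\partial_ag)^2$.
For (g3), note that $\Psi'(\frac{a+1}2)\ge\frac12$ if $|a|\le\frac34$, and
$a_-\ge\frac34$ if $a\le-\frac34$.

Let $j$ be the first index with $a_j<\frac34r^j$ or $b_j<\frac12r^j$, and let $j=N+1$
if there is none. Then $b_{i-1}\ge\frac12r^i$ for all $i\le j$. Since
$\partial_bg=0$ in the first term of $\cE$, we have
\[
S:=\sum_{i=1}^Nr^{2i}\big\|\nabla g(b_{i-1}/r^i,a_i/r^i)\big\|^2
=54^2\|\nabla\cE\|^2 .
\]
Using (g2) for $i<j$ and (g1) for $i\ge j$ gives
$27R^2\le2S+\sum_{i=j}^Nr^{2i}$. Suppose that $j\le N$. If $a_j<\frac34r^j$, then
$r^{2j}\le64S$ by (g3). Otherwise
$\frac14r^j<a_j-b_j\le\sqrt2\|(I-P)\theta\|$, so $r^{2j}\le32\|B\theta\|^2$ by
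\eqref{Bprop}. In all cases
\[
27R^2\le\frac{66S+32\|B\theta\|^2}{1-r^2}.
\]
The third inequality follows, since $66\cdot54^2/27<85^2$.
\end{proof}

The max-player has variables $\phi=(\psi,\xi)$, where $\psi$ is indexed by the edges
and $\xi\in\R$. Define
\[
V_0(\theta,\phi)=\psi^\T B\theta+W(\theta,\xi),\qquad
W(\theta,\xi)=\begin{cases}
\xi R(\theta),&|\xi|\le R(\theta),\\
\operatorname{sgn}(\xi)\big(\cE(\theta)+\xi^2/2\big),&|\xi|\ge R(\theta).
\end{cases}
\]

\begin{lemma}\label{lem:hard}
Put $h=\max\{R,|\xi|\}$ and $\chi=\xi/h$, with $\chi=0$ if $h=0$. Then $V_0$ is
differentiable and
\begin{equation}\label{gradV0}
\nabla V_0=\big(B^\T\psi+\chi\nabla\cE,\ B\theta,\ h\big).
\end{equation}
Moreover, $\nabla W$ is $2$-Lipschitz, and $V_0$ satisfies \eqref{A3} for all
$0<\gamma\le1$ with modulus $\sqrt{1-r^2}/500$.
\end{lemma}

\begin{proof}
The two pieces of $W$ and their gradients agree where $|\xi|=R>0$. This gives
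\eqref{gradV0} where $h>0$. Where $h=0$, the gradient of $W$ is zero, because
$|W|\le h^2$ and $h$ is $1$-Lipschitz. So \eqref{gradV0} holds everywhere.

Primes will denote values at a second point $z'$. Since $\chi h=\xi$,
\begin{equation}\label{chi}
(\chi-\chi')h=\xi-\xi'+\chi'(h'-h).
\end{equation}
Together with $|\chi'|\le1$ and $\|\nabla\cE\|\le h/3$, this gives
\[
\|\chi\nabla\cE-\chi'\nabla\cE'\|\le\tfrac13|\chi-\chi'|h+\tfrac19\|z-z'\|
\le\tfrac79\|z-z'\|.
\]
Hence $\nabla W$ is $2$-Lipschitz.

Now fix $0<\gamma\le1$, write $(z-z')/\gamma=d=(d_\theta,d_\psi,d_\xi)$, and denote
the left side of \eqref{A3} by $\gamma\Delta$. Then
\begin{equation}\label{two}
\|\nabla V_0(z)-\nabla V_0(z')\|\le\gamma\Delta,\qquad
\|\nabla V_0(z)-d\|\le\Delta .
\end{equation}
We must show that $\|d\|\le500\Delta/\sqrt{1-r^2}$.

The $\psi$-block of the first inequality in \eqref{two} gives
$\|Bd_\theta\|\le\Delta$. Applying $P$ to the $\theta$-block of the second gives
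$\|Pd_\theta\|\le\Delta+\|\nabla\cE\|$. By \eqref{Bprop},
\[
\|d_\theta\|\le2\Delta+\|\nabla\cE\|.
\]
Let $k=(\chi-\chi')/\gamma$. By \eqref{chi} and the $\xi$-blocks of \eqref{two},
\begin{equation}\label{kest}
|k-1|\,h\le|d_\xi-h|+|h-h'|/\gamma\le2\Delta .
\end{equation}
The $\theta$-block of $(\nabla V_0(z)-\nabla V_0(z'))/\gamma$ is
$B^\T d_\psi+k\nabla\cE+\chi'(\nabla\cE-\nabla\cE')/\gamma$. Therefore
\[
\|B^\T d_\psi+\nabla\cE\|\le\Delta+\tfrac13|k-1|h+\tfrac19\|d_\theta\|
\le2\Delta+\tfrac19\|\nabla\cE\|.
\]
Applying $P$ and \eqref{chain}, we get
$(\frac1{\sqrt3}-\frac19)\|\nabla\cE\|\le2\Delta$. It follows in turn that
\[
\|\nabla\cE\|\le5\Delta,\quad\|d_\theta\|\le7\Delta,\quad
\|d_\psi\|\le\|B^\T d_\psi\|\le8\Delta,\quad
\|B\theta\|\le\|d_\psi\|+\Delta\le9\Delta,
\]
and then $R\le443\Delta/\sqrt{1-r^2}$ by \eqref{chain}.

It remains to bound $d_\xi$. We claim that $h\le R+4\Delta$. This is clear if $h=R$.
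If $h'=R'$, then $h\le R'+\Delta\le R+\frac13\|d_\theta\|+\Delta\le R+4\Delta$.
Otherwise $\chi,\chi'\in\{\pm1\}$, so $k\in\{0,\pm2/\gamma\}$ and $|k-1|\ge1$. In that
case $h\le2\Delta$ by \eqref{kest}. This proves the claim. Thus
$|d_\xi|\le R+5\Delta$ and $\|d\|\le R+20\Delta\le500\Delta/\sqrt{1-r^2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It suffices to find a game $V\in\cG(L,\delta,\mu)$ that is bilinear up to a term with
$\delta$-Lipschitz gradient, together with a flag for $V$, such that $\|\nabla V(z)\|$
is at least the right side of \eqref{lower} for all $z\in Z_T$. Indeed, the embedding
of Lemma~\ref{lem:resist} preserves gradient norms and the form of $V$, it preserves
$\cG(L,\delta,\mu)$ by Proposition~\ref{prop:basic}, and (A3) implies \eqref{CA}.

\emph{Case 1: $\delta\ge4000\mu$.} Take $V=\frac\delta4V_0$ with
\[
\ell=\lfloor L/\delta\rfloor\ge\frac L{2\delta},\qquad
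\sqrt{1-r^2}=\frac{2000\mu}\delta\le\frac12,\qquad
N=J+N_0,
\]
where $J=\lceil T/\ell\rceil$ and $N_0$ satisfies $r^{2N_0}\le\frac12$. By
Lemma~\ref{lem:hard}, $\nabla V$ has Lipschitz constant at most
$\frac\delta4(2\ell+2)\le L$, and $\frac\delta4\nabla W$ is $\delta$-Lipschitz. This
gives (A1) and (A2). Inequality \eqref{A3} for $V$ at step $\gamma$ is $\delta/4$
times the inequality for $V_0$ at step $\gamma\delta/4\le1$. So it holds with modulus
$\frac\delta4\sqrt{1-r^2}/500=\mu$.

For $1\le t\le T$, write $t-1=(i-1)\ell+j$ with $0\le j<\ell$, and put
$k_t=3\ell(i-1)+\ell+j$. This sequence is strictly increasing. Let $Z_t$ be spanned by
the first $k_t$ coordinates of $\theta$, the coordinates of $\psi$ whose edge has left
end at most $k_t$, and the coordinate $\xi$. If $z\in Z_t$, then
$b_i=a_{i+1}=b_{i+1}=\dots=0$. So in every term of $\cE$ with index larger than $i$,
the argument of $g$ is $(0,0)$, where $\nabla g$ vanishes. Hence $\nabla\cE$ is
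supported on the first $k_t$ coordinates. Also, $B^\T\psi$ is supported on the first
$k_t+1$ coordinates, and $B\theta$ on the edges with left end at most $k_t$. Finally,
$\nabla V_0(0)=(0,0,R(0))\in Z_1$. Thus $(Z_t)$ is a flag.

For $z\in Z_T$, we have
\[
\|\nabla V_0(z)\|^2\ge R^2\ge\frac1{27}\sum_{i=J+1}^Nr^{2i},\qquad\text{while}\qquad
0<\|\nabla V_0(0)\|^2=R(0)^2\le\frac1{27}\sum_{i=1}^\infty r^{2i}.
\]
The ratio of the squared norms is at least $\frac12r^{2J}\ge\frac38r^{2T/\ell}$. Since
$r\ge e^{-(1-r^2)}$ for $r^2\ge\frac34$, we obtain
\[
\frac{\|\nabla V(z)\|}{\|\nabla V(0)\|}
\ge\frac12\exp\Big(-\frac{8\cdot10^6\mu^2T}{L\delta}\Big).
\]
This implies \eqref{lower}, because $\mu+\delta\le\frac54\delta$.

\emph{Case 2: $\delta<4000\mu$.} Here a bilinear chain suffices, as in
\cite{Ibrahim}. Let $r=\frac{L-\mu}{L+\mu}$, choose an integer $s$ with
$r^{2s}\le\frac12$, and let $n=s+T$. Let $E_k\subseteq\R^n$ be the span of the first
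$k$ coordinate vectors. Let $C$ be $\frac{L+\mu}2$ times the $n\times n$ matrix with
$1$ on the diagonal and $-r$ on the subdiagonal. Its singular values lie in $[\mu,L]$.
Put $\zeta=(r^{-1},\dots,r^{-n})$, let $c$ be the projection of $\zeta$ onto $E_s$, and
take $V=\phi^\T(C\theta-c)$. Then $V\in\cG(L,\delta,\mu)$, and the spaces
$Z_t=E_{s+t-1}\times E_{s+t-1}$, $1\le t\le T$, form a flag. For $\theta\in E_{n-1}$
we have $\zeta^\T C\theta=0$. Hence, on $Z_T$,
\[
\frac{\|\nabla V(z)\|^2}{\|\nabla V(0)\|^2}
\ge\frac{\langle\zeta,C\theta-c\rangle^2}{\|\zeta\|^2\|c\|^2}
=\frac{\|c\|^2}{\|\zeta\|^2}=\frac{r^{-2s}-1}{r^{-2n}-1}\ge\frac12r^{2T}.
\]
Since $L\ge2\mu$, we have $r\ge e^{-3\mu/L}$. As $\mu+\delta<4001\mu$, this implies
\eqref{lower}.
\end{proof}

\begin{corollary}\label{cor:tight}
Let $L\ge2\mu$, $0\le\delta\le L$ and $0<\epsilon\le\frac14$. On each of the classes
$\cG(L,\delta,\mu)$ and $\cB(L,\delta,\mu)$, the least number of gradient evaluations
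with which a deterministic first-order method can guarantee a point $z$ with
$\|\nabla V(z)\|\le\epsilon\|\nabla V(z_0)\|$ is
\[
\Theta\Big(\frac{L(\mu+\delta)}{\mu^2}\log\frac1\epsilon\Big),
\]
with absolute constants. The last iterate of L-PCAA attains this bound.
\end{corollary}

\begin{proof}
The upper bound follows from \eqref{rate1}, the estimate $K\lambda\le14L(\mu+\delta)$
and Proposition~\ref{prop:perturbed}. The lower bound follows from \eqref{lower} and
$\log\frac1{2\epsilon}\ge\frac12\log\frac1\epsilon$.
\end{proof}

\section{Conclusion}

This paper extended the last-iterate linear convergence theorem for PCAA from
bilinear games to smooth nonconvex-nonconcave games with a centripetal condition. A
lifted form of the algorithm has complexity
$\cO(L(\mu+\delta)\mu^{-2}\log(1/\epsilon))$, and no deterministic first-order method
does better on this class. The nonconvexity $\delta$ therefore decides where the
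complexity lies between $\sqrt\kappa$ and $\kappa$.

Several questions remain. Our hard games for large $\delta$ do not satisfy
\eqref{bilip}, so we do not know whether the term $L\delta/\mu^2$ is needed under that
stronger assumption. The lower bound does not cover randomized methods. Finally, our
assumptions are global, the constants are not optimized, and we have not tested
L-PCAA on GANs with deep networks or stochastic gradients.

\end{document}
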